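# Worst-Case Growth of the Active Set for the Exclusive Group Lasso

Claude

*Autonomous unpublished manuscript*

## Abstract

The number of variables that a forward active set algorithm activates when solving the exclusive group Lasso is studied as a function of the sparsity $s$ of the solution. It is shown that the algorithm of Gregoratti, Mestre and Buelga (2021) can activate exponentially many variables in $s$. This happens with a design arbitrarily close to orthonormal, with nonzero coefficients equal to 1 or 2, and under all the assumptions of their consistency theorem. The cause is that violations of optimality are ranked by a ratio. When they are ranked by a difference, the exact solution is reached after at most $\lceil4\kappa s\rceil$ activations, where $\kappa$ is a restricted condition number, and the constant 4 is sharp for this rule. Moreover, for weak regularization, no selection rule that works from the active columns can guarantee fewer than order $\kappa s$ activations. As a special case, the logarithmic factors are removed from the standard guarantees for orthogonal matching pursuit.

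## 1. Introduction

Sparsity promises two savings in regression. Few observations should suffice to estimate a sparse vector, and few variables should be needed to compute the estimate. Active set algorithms pursue the second saving. They solve the problem on a small set of variables, which they enlarge until the optimality conditions hold. Jenatton et al. (2011) developed this approach for structured sparsity.

Under exclusive group sparsity, the covariates are partitioned into groups and each group contributes few nonzero coefficients. The associated penalty appears in Kowalski (2009) and Zhou et al. (2010), and its statistical properties were studied by Campbell and Allen (2017). Working set strategies for it were proposed by Sun et al. (2020) and Lin et al. (2020). The latter observe experimentally that the working set stays close to the size of the solution support.

Gregoratti et al. (2021) give conditions for signed support recovery by this penalty. They also propose a forward active set algorithm, intended for solutions with small support, which moves along an *evolution path* of admissible supports. They do not bound the number of variables that it activates. It is thus left open whether the algorithm stays small when the estimator is consistent, and how much a better evolution path could gain.

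This paper answers both questions. Their algorithm can activate every variable, exponentially many in the sparsity, under their own assumptions. A change in one line of the algorithm gives a linear bound, whose leading constant we determine. That bound is in turn optimal, up to a constant factor, over all evolution paths and selection rules, as long as the regularization parameter is at most of the order of the curvature of the loss.

Section 2 describes the two selection rules and reviews earlier bounds. Section 3 collects some properties of the restricted problem. Section 4 presents the exponential example, Section 5 the linear bound and its sharpness, and Section 6 the lower bound for arbitrary rules. Section 7 concludes. The two longer constructions are in the Appendix.

## 2. Active set formulation

Let $\mathcal G$ be a partition of $[p]=\{1,\dots,p\}$ into $g$ groups. We consider the problem

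$$
\min_{\mathbf x\in\mathbb R^p}F(\mathbf x)=L(\mathbf x)+\frac\mu2\,\Omega^2(\mathbf x),\qquad \Omega^2(\mathbf x)=\sum_{G\in\mathcal G}\|\mathbf x_G\|_1^2, \tag{1}
$$

where $L$ is convex and differentiable and $\mu\ge0$. All our lower bounds use the least squares loss $L(\mathbf x)=\frac1{2n}\|\mathbf y-\mathbf A\mathbf x\|_2^2$, for which we write $\mathbf Q=\mathbf A^{\mathrm T}\mathbf A/n$.

Given an active set $\mathcal I\subseteq[p]$, the *restricted solution* $\mathbf x$ minimizes $F$ among vectors supported in $\mathcal I$. At this point, define

$$
\mathbf c=-\nabla L(\mathbf x),\qquad m_G=\|\mathbf x_G\|_1,\qquad b_G=\max_{j\in G\setminus\mathcal I}|c_j|,
$$

with $b_G=0$ if $G\subseteq\mathcal I$. We call $c_j$ the *correlation* of variable $j$ and $m_G$ the *mass* of group $G$. An index attaining $b_G$ is the *candidate* of $G$. The group is *violating* if $b_G>\mu m_G$.

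**Algorithm 1 (forward active set).** Start from $\mathcal I=\emptyset$. While some group is violating, select one, add its candidate to $\mathcal I$, and recompute the restricted solution.

- The **ratio rule** selects a violating group with the largest $b_G/m_G$.
- The **difference rule** selects a violating group with the largest $b_G-\mu m_G$.

Ties may be broken in any way.

**Remark.** The ratio rule is the active set algorithm of Gregoratti et al. (2021, Algorithm 2) on the unrestricted evolution path. On that path, their necessary condition says that no group is violating. By Lemma 1 below it is also sufficient, so their second loop adds nothing. A violating group without active variables has infinite ratio and is served first. This agrees with their evolution path, which begins with one variable in each group.

### 2.1 Other bounds for forward selection

For $\mu=0$, the difference rule is fully corrective greedy selection, known for least squares as orthogonal matching pursuit (OMP). Let $\kappa$ denote a restricted condition number. Shalev-Shwartz et al. (2010) showed that $O(\kappa s\log(1/\epsilon))$ steps reduce the excess loss over any $s$-sparse vector by a factor $\epsilon$. Zhang (2011) obtained exact recovery in $O(\kappa s\log(2\kappa))$ steps. Axiotis and Sviridenko (2021, 2022) reached sparsity $O(\kappa s)$, up to an arbitrarily small excess loss, with different algorithms that remove variables and adapt an auxiliary regularizer. Theorem 3 shows that plain forward selection needs no logarithm and leaves no excess loss, even with the nonsmooth term in (1).

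In the other direction, gradient-greedy rules can need order $\kappa s$ variables; see Foster et al. (2015) and the discussion in Axiotis and Sviridenko (2021). Theorem 5 extends this to arbitrary rules.

Exponential examples are known for the simplex method (Klee and Minty, 1972) and for regularization paths (Gärtner et al., 2012; Mairal and Yu, 2012). Our example borrows from them the idea that each new level doubles the work. Those examples count pivots or path segments as a function of the dimension. Ours counts distinct variables as a function of the sparsity, on a nearly orthonormal design.

## 3. Properties of the restricted problem

The subdifferential of $\Omega^2/2$ at $\mathbf x$ is a product of intervals. For $j\in G$, its $j$th factor is $\{m_G\operatorname{sign}x_j\}$ if $x_j\neq0$ and $[-m_G,m_G]$ otherwise. In particular, a restricted solution satisfies

$$
|c_j|\le\mu m_G\qquad\text{for all }j\in G\cap\mathcal I. \tag{2}
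$$

The upper bound uses two conditions on the loss, with constants $\alpha,\beta>0$.

**(B1)** $L(\mathbf x+t\mathbf e_j)\le L(\mathbf x)+t\,[\nabla L(\mathbf x)]_j+\frac\beta2t^2$ for all $\mathbf x$, $j$ and $t$.

**(B2)** $L(\mathbf z)\ge L(\mathbf x)+\nabla L(\mathbf x)^{\mathrm T}(\mathbf z-\mathbf x)+\frac\alpha2\|\mathbf z-\mathbf x\|_2^2$ whenever $|\operatorname{supp}\mathbf x\cup\operatorname{supp}\mathbf z|\le k$. We call $k$ the order of the condition.

We set

$$
\kappa=\frac{\beta+\mu}{\alpha}.
$$

For least squares, one can take $\beta=\max_jQ_{jj}$ and let $\alpha$ be the smallest eigenvalue among principal submatrices of $\mathbf Q$ of size at most $k$. In particular, (B2) can hold with $n\ll p$.

**Lemma 1.** *Let $\mathbf x$ be a restricted solution for $\mathcal I$, and let $\Delta=\max_G(b_G-\mu m_G)_+$.*

1. *The vector $\mathbf x$ solves (1) if and only if $\Delta=0$.*
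2. *Under (B1), a step of the difference rule lowers $F$ by at least $\Delta^2/(2(\beta+\mu))$.*
3. *If the inequality in (B2) holds for $\mathbf x$ and $\mathbf z$, then*
$$
F(\mathbf x)-F(\mathbf z)+\frac\alpha2\|\mathbf z_{\mathcal I^{\mathrm c}}\|_2^2\le\Delta\,\|\mathbf z_{\mathcal I^{\mathrm c}}\|_1 .
$$

**Proof.** By the product structure and restricted optimality, the element $\boldsymbol\zeta$ of $\partial F(\mathbf x)$ of least norm vanishes on $\mathcal I$. For $j\in G\setminus\mathcal I$ it satisfies $|\zeta_j|=(|c_j|-\mu m_G)_+$. Hence $\|\boldsymbol\zeta\|_\infty=\Delta$, which proves the first claim.

If $j$ is the selected variable, then $x_j=0$ and, for $t\geq0$,

$$
F(\mathbf x+t\operatorname{sign}(c_j)\mathbf e_j)\le F(\mathbf x)-\Delta t+\tfrac12(\beta+\mu)t^2 .
$$

Minimizing over $t$ gives the second claim. The third follows from

$$
F(\mathbf z)\ge F(\mathbf x)+\boldsymbol\zeta^{\mathrm T}(\mathbf z-\mathbf x)+\tfrac\alpha2\|\mathbf z-\mathbf x\|_2^2,
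$$

because $\boldsymbol\zeta$ vanishes on $\mathcal I$ and $\mathbf x$ vanishes outside it. ∎

## 4. The ratio rule

Consider a sequence of regression problems with true parameter $\mathbf x^*$, support $\mathcal J$ and sparsity $s=|\mathcal J|$. The consistency theorem of Gregoratti et al. (2021) makes the following assumptions, where $\Omega$ is applied to vectors indexed by $\mathcal J$ after padding with zeros.

**(A1)** $\mathbf y=\mathbf A\mathbf x^*+\mathbf w$, where the noise entries are i.i.d., centered and subgaussian with fixed parameter $\sigma$.

**(A2)** The eigenvalues of $\mathbf Q_{\mathcal{JJ}}$ are bounded away from zero, and the rows of $\mathbf Q_{\mathcal{JJ}}^{-1}$ have bounded $\Omega$-norm.

**(A3)** The nonzero magnitudes $|x_j^*|$ are bounded above and away from zero, and $\max_G|G\cap\mathcal J|/\min_G|G\cap\mathcal J|$ is bounded.

**(A4)** For some $\gamma=\gamma_n>0$ and every group $G$,

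$$
\frac{\|\mathbf x^*_G\|_1}{\Omega(\mathbf x^*)}-\max_{j\in G\setminus\mathcal J}\Omega\bigl(\mathbf Q_{j\mathcal J}\mathbf Q_{\mathcal{JJ}}^{-1}\bigr)>\gamma ,
$$

where an empty maximum is zero.

Their theorem concerns the penalty $\lambda\Omega$, which has the same solution $\hat{\mathbf x}$ as (1) when $\lambda=\mu\Omega(\hat{\mathbf x})$. It also requires

$$
\lambda\to0,\qquad \frac{\log p}{n}\to0,\qquad\lambda^2\gamma^2n^{1-\eta}\to\infty\ \text{ for some }\eta>0. \tag{3}
$$

**Theorem 2.** *Fix $\varepsilon\in(0,1/2]$. There is a sequence of problems satisfying (A1)–(A4), with $s\to\infty$, in which $\mathbf Q$ has unit diagonal and*

$$
\|\mathbf Q-\mathbf I\|_{2\to2}\le\varepsilon,\qquad p\ge2^{\varepsilon^2s/9},\qquad n=p^{O(\log p)} .
$$

*Each group contains one or two nonzero coefficients, each equal to 1 or 2. For a suitable $\mu>0$, the following hold with probability tending to one.*

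1. *The solution of (1) is unique and has the signed support of $\mathbf x^*$. The corresponding $\lambda$ satisfies (3).*
2. *The ratio rule activates all $p$ variables.*
3. *More than $48\%$ of $\mathcal J$ stays inactive until all $p-s$ irrelevant variables have been activated.*

**Proof.** See Appendix A. ∎

The original algorithm accepts a cap on the size of the active set. By the third claim, any cap below $p-s$ makes it miss almost half of the true support, although the estimator that it is meant to compute makes no error.

The example exploits the fact that a ratio ignores scale. A group with tiny mass can take priority although its candidate barely changes the objective. The true masses are all comparable, but the variables that have not yet been activated can make the *restricted* masses of $h$ groups very small, each on its own scale. Every activation in one of these groups resets the mass of the next group and gives two new variables there a nonzero correlation. The algorithm then traverses a binary tree of depth $h$ before returning to the variables that matter.

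## 5. The difference rule

The next result needs no assumption on the groups, the magnitudes of the coefficients or the incoherence of the design.

**Theorem 3.** *Let $s\ge1$, and assume (B1) and (B2) of order $\lceil4\kappa s\rceil+s$. After at most $\lceil4\kappa s\rceil$ activations, the difference rule reaches a vector $\mathbf x$ such that*

$$
F(\mathbf x)\le F(\mathbf z)\qquad\text{for every }\mathbf z\text{ with at most }s\text{ nonzero entries.}
$$

*In particular, if (1) has a solution with at most $s$ nonzero entries, the algorithm stops at an exact solution after at most $\lceil4\kappa s\rceil$ activations.*

Tracking the reciprocal of the excess loss is classical in greedy approximation (DeVore and Temlyakov, 1996; Barron et al., 2008). Here we add the energy of the missing coefficients to the excess loss, and weight the reciprocal by their squared $\ell_1$ norm. Finding a coefficient then lowers the potential by a bounded amount, whatever its magnitude.

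**Proof.** Let $T=\lceil4\kappa s\rceil$. If the algorithm stops within $T$ steps, the first part of Lemma 1 gives the result. Otherwise, let $\mathcal I_t$ and $\mathbf x_t$ be the active set and the iterate after $t$ steps. Suppose that $F(\mathbf x_T)>F(\mathbf z)$ for some $s$-sparse $\mathbf z$. Then $f_t=F(\mathbf x_t)-F(\mathbf z)$ is positive for all $t\le T$. Define

$$
N_t=\|\mathbf z_{\mathcal I_t^{\mathrm c}}\|_1,\qquad E_t=\|\mathbf z_{\mathcal I_t^{\mathrm c}}\|_2^2,\qquad D_t=f_t+\frac\alpha2E_t,\qquad\Psi_t=\frac{N_t^2}{D_t}.
$$

Fix $t<T$ and let $D'=f_{t+1}+\frac\alpha2E_t$, so that $0<D'\le D_t$. The third part of Lemma 1 gives $N_t>0$ and $\Delta\ge D_t/N_t$. By the second part,

$$
D_t-D'\ge\frac{D_t^2}{2(\beta+\mu)N_t^2}.
$$

Consequently,

$$
\frac{N_t^2}{D'}-\Psi_t=\frac{N_t^2(D_t-D')}{D_tD'}\ge\frac1{2(\beta+\mu)}. \tag{4}
$$

If the new variable $j$ lies outside the support of $\mathbf z$, then $N_t^2/D'=\Psi_{t+1}$. If it lies inside, the Cauchy–Schwarz inequality yields

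$$
\frac{N_t^2}{D'}=\frac{(N_{t+1}+|z_j|)^2}{D_{t+1}+\alpha z_j^2/2}\le\Psi_{t+1}+\frac2\alpha .
$$

Let $r$ be the number of steps of the second kind. Summing (4) and using $\Psi_0>0$, we obtain

$$
\frac{T}{2(\beta+\mu)}<\Psi_T+\frac{2r}\alpha .
$$

At most $s-r$ entries of $\mathbf z$ are still missing, so $N_T^2\le(s-r)E_T$ and $\Psi_T\le2(s-r)/\alpha$. Hence $T<4\kappa s$, a contradiction. ∎

On the problems of Theorem 2, the difference rule therefore stops after at most $\lceil4s(1+\mu)/(1-\varepsilon)\rceil$ activations. For $\mu=0$, Theorem 3 is the guarantee for OMP announced in Section 2.1. The proof also covers the ordinary Lasso penalty $\lambda\|\mathbf x\|_1$, with $\mu m_G$ replaced by $\lambda$ and $\kappa=\beta/\alpha$.

The constant in Theorem 3 cannot be lowered.

**Proposition 4.** *For every $\varepsilon>0$, there is a least squares problem with $\mu>0$, whose unique solution has one nonzero entry per group, on which the difference rule makes more than $(4-\varepsilon)\kappa s$ activations. Here $\alpha=\lambda_{\min}(\mathbf Q)>0$ and $\beta=\max_jQ_{jj}$. The same holds with $\mu=0$.*

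**Proof.** See Appendix B. ∎

## 6. Arbitrary evolution paths

It remains to see whether a more elaborate rule could do much better. We call a rule *column based* if its decisions depend only on $\mathcal G$, $\mu$, $\mathbf A^{\mathrm T}\mathbf y/n$, the diagonal of $\mathbf Q$, and the full columns of $\mathbf Q$ indexed by the variables activated so far. It may be randomized and use unlimited computation. It succeeds once it has activated the whole support of the solution.

This information determines the full gradient at every point supported on the active set. It also determines the exact gain from adding any single variable. The class thus includes both rules above, forward regression, and their restrictions to any evolution path. Several variables may be added at once, and variables may be discarded, provided that we count all those ever activated.

**Theorem 5.** *Let $g\ge1$, $d\ge3$ and $\mu\geq0$. There is a family of least squares problems with $g$ groups of size $d$, in which $\mathbf Q$ has unit diagonal, $\lambda_{\min}(\mathbf Q)\ge\alpha=2/(1+\sqrt d)^2$, and the solution has two nonzero entries per group, with the following property. Every deterministic column based rule that succeeds on the family activates, on some member, all*

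$$
p=\frac{\kappa s}{(1+\mu)(1+d^{-1/2})^2}
$$

*variables. Every randomized rule that always succeeds activates more than $p/3$ variables in expectation on some member.*

The proof is a resisting oracle argument in the manner of Nemirovski and Yudin (1983).

**Proof.** Let $\rho=1/(1+\sqrt d)$. Choose a hidden pair $\{i,j\}$ in each group, and let $\mathbf Q$ be block diagonal with blocks

$$
(1-\rho)\bigl(\mathbf I-\mathbf e_i\mathbf e_j^{\mathrm T}-\mathbf e_j\mathbf e_i^{\mathrm T}\bigr)+\rho\,\mathbf 1\mathbf 1^{\mathrm T}.
$$

A block has eigenvalue $2(1-\rho)$ on $\mathbf e_i-\mathbf e_j$. It has eigenvalue $1-\rho$ on vectors that vanish on the pair and sum to zero. On the remaining plane, its determinant is $2\rho(1-\rho)$ and its trace is $1-\rho+\rho d$. Their ratio is $\alpha\le 1-\rho$, so $\lambda_{\min}(\mathbf Q)\ge\alpha$.

Choose $\mathbf y$ so that $\mathbf A^{\mathrm T}\mathbf y/n=2(\rho+\mu)\mathbf 1$. At the indicator vector of the hidden pairs, we have $m_G=2$ and $\mathbf c=2\mu\mathbf 1$. That vector is therefore the unique solution. Since $s=2g$, $p=gd$ and $\kappa=(1+\mu)/\alpha$, the formula for $p$ follows.

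Neither the initial information nor the column of a variable outside the hidden pair depends on where the pair is. An adversary can thus answer the first $d-2$ activations in each group with such columns, and declare the remaining two variables to be the pair. This proves the deterministic claim.

For the randomized claim, draw the pairs independently and uniformly. Fix a group, and condition on the random bits of the rule and on the other pairs. Until it meets the hidden pair, the rule tries the variables of this group in a fixed order. The first member of a uniform pair has expected position $(d+1)/3$. Summing over the groups completes the proof. ∎

For large $d$ and small $\mu$, the deterministic lower bound is $(1-o(1))\kappa s$. For $\mu\le\beta$, Theorems 3 and 5 together show that the optimal worst-case number of activations is $\Theta(\kappa s)$.

## 7. Conclusions

Consistency of the exclusive group Lasso does not keep its active set small. Ranking violations by their ratio to the group mass can cost exponentially many activations, even on nearly orthonormal designs. Ranking them by a difference requires the same work per step and has worst case $4\kappa s$ to leading order. No column based rule improves on this by more than a constant factor when $\mu=O(\beta)$.

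Two questions remain open. For small $\mu$, the best leading constant over all deterministic rules is only located between 1 and 4. For $\mu\gg\beta$, the upper bound grows with $\mu$ whereas the lower bound does not.

## Appendix A. Proof of Theorem 2

All limits are taken as $h\to\infty$ with $\varepsilon$ and $\sigma$ fixed. The error terms are uniform over variables and active sets.

### A.1 Construction

Set

$$
K=\Bigl\lceil\frac{4h}{\varepsilon^2}\Bigr\rceil,\qquad\delta=16^{-h},\qquad\mu=\delta^{h+2},\qquad n=\mu^{-3},\qquad\rho_\ell=\frac12+\frac{\ell}{4h}\quad(1\le\ell\le h).
$$

There are two kinds of groups.

- For $k\in[K]$, the group $\{u_k,v_k\}$ has true coefficients $x^*_{u_k}=2$ and $x^*_{v_k}=1$.
- For $\ell\in[h]$, the group $G_\ell$ contains a variable $t_\ell$ with $x^*_{t_\ell}=1$, and one irrelevant variable for each binary word of length $\ell$.

Thus $s=2K+h\le9h/\varepsilon^2$ and $p=s+2^{h+1}-2$. This gives $p\ge2^{\varepsilon^2s/9}$, $p=O(2^h)$ and $n=p^{O(\log p)}$.

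For a nonempty word $\nu$, let $|\nu|$ be its length and let $\nu^-$ be the word obtained by deleting its last letter. Put $r_\nu=1$ if $\nu$ ends in 0, and $r_\nu=\rho_{|\nu|}$ otherwise. For a vector $\mathbf z$ indexed by the nonempty words, define

$$
\varphi_\emptyset=1,\qquad\varphi_{\omega0}=z_{\omega0}-\frac{z_{\omega1}}{r_{\omega1}},\qquad\varphi_{\omega1}=\frac{z_{\omega1}}{r_{\omega1}} .
$$

Let $\mathbf C$ be the matrix such that $(\mathbf C\mathbf z)_\nu=r_\nu\varphi_{\nu^-}$ for $|\nu|\ge2$, and $(\mathbf C\mathbf z)_\nu=0$ for $|\nu|=1$. Its absolute row sums are at most 3 and its absolute column sums are at most 8. It maps each word length to the next, so the $h$th power of any principal submatrix vanishes.

Let $\mathbf Q$ be symmetric with unit diagonal. Its block indexed by the words is $\mathbf I-\delta(\mathbf C+\mathbf C^{\mathrm T})$. Up to symmetry, its only other nonzero off-diagonal entries are

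$$
Q_{t_\ell v_k}=-\frac{1-\delta^{\ell+1}}K\quad\text{for all }\ell,k,\qquad Q_{\nu v_k}=\frac{\delta r_\nu}K\quad\text{for }|\nu|=1\text{ and all }k.
$$

For large $h$, we have $\|\mathbf Q-\mathbf I\|_{2\to2}\le\sqrt{h/K}+O(\delta)\le\varepsilon$. Take any $n\times p$ matrix $\mathbf A$ with $\mathbf A^{\mathrm T}\mathbf A=n\mathbf Q$, and generate $\mathbf y$ as in (A1).

Assumption (A3) is immediate. On vectors supported in $\mathcal J$ we have $\Omega\le\sqrt2\,\|\cdot\|_2$, which gives (A2). It also gives $\Omega(\mathbf Q_{j\mathcal J}\mathbf Q_{\mathcal{JJ}}^{-1})=O(\delta)$ for $j\notin\mathcal J$. Since $\|\mathbf x^*_G\|_1/\Omega(\mathbf x^*)\ge1/(3\sqrt g)$, assumption (A4) holds with $\gamma=1/(6\sqrt g)$.

### A.2 Support of the solution

Write $\boldsymbol\xi=\mathbf A^{\mathrm T}\mathbf w/n$, so that

$$
\mathbf c=\mathbf Q(\mathbf x^*-\mathbf x)+\boldsymbol\xi .
$$

With probability at least $1-2p\exp(-n\mu^2/(32\sigma^2))$, which tends to one, we have $\|\boldsymbol\xi\|_\infty\le\mu/4$. The rest of the proof is deterministic on this event.

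Every restricted solution satisfies $F(\mathbf x)\le F(\mathbf 0)$. Hence $\frac12\mathbf x^{\mathrm T}\mathbf Q\mathbf x\le(\mathbf Q\mathbf x^*+\boldsymbol\xi)^{\mathrm T}\mathbf x$, so $\|\mathbf x\|_2=O(\sqrt s)$. All masses are therefore $O(p)$, and (2) gives

$$
c_j=O(p\mu)\qquad\text{for }j\in\mathcal I. \tag{5}
$$

Consider first $\mathcal I=\mathcal J$. By (5), we have $\|\mathbf x-\mathbf x^*\|_2=o(1)$, so all masses lie in $[1/2,4]$. Applying (2) again gives $\|\mathbf x-\mathbf x^*\|_2=O(\mu\sqrt s)$. For $j\notin\mathcal J$, it follows that

$$
|c_j|\le\mu/4+O(\delta\mu\sqrt s)<\mu/2 .
$$

No group is violating, so this vector solves (1). It is the unique solution because $\mathbf Q$ is positive definite, and it has the signs of $\mathbf x^*$. Moreover, $\lambda=\mu\Omega(\hat{\mathbf x})$ is of order $\mu\sqrt g$, so $\lambda^2\gamma^2$ is of order $n^{-2/3}$. Thus (3) holds with $\eta=1/4$, and the first claim is proved.

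### A.3 The intermediate solutions

Order the words lexicographically, with each word preceding its extensions. Call $\mathcal I$ *admissible* if it contains no $v_k$ and its words form an initial segment of this order. It may contain any of the variables $u_k$ and $t_\ell$. Let $\pi$ be its last word, with $\pi=\emptyset$ if it has none.

Let $\mathbf x$ be the restricted solution for an admissible set, and put $z_\nu=\delta^{-|\nu|}x_\nu$. Since $x_{v_k}=0$ for all $k$, the definition of $\mathbf Q$ gives

$$
c_{u_k}=2-x_{u_k}+O(\mu),\qquad c_{t_\ell}=\delta^{\ell+1}-x_{t_\ell}+O(\mu), \tag{6}
$$

$$
\delta^{-|\nu|}c_\nu=r_\nu\varphi_{\nu^-}-z_\nu+\delta^2(\mathbf C^{\mathrm T}\mathbf z)_\nu+O(\delta^2). \tag{7}
$$

By (5) and (6), the variable $t_\ell$ has coefficient $(1+o(1))\delta^{\ell+1}$ when active, and correlation $(1+o(1))\delta^{\ell+1}$ when inactive. The same holds for $u_k$ with the value $2+o(1)$.

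We next solve (7) without its error terms. Define $\mathbf z^\circ$, recursively in the word length, by

$$
z^\circ_\nu=r_\nu\varphi^\circ_{\nu^-}\ \text{ for active }\nu,\qquad z^\circ_\nu=0\ \text{ for inactive }\nu,
$$

where $\varphi^\circ$ is computed from $\mathbf z^\circ$. We claim that

$$
\varphi^\circ_\omega=\begin{cases}1&\text{if }\omega\text{ is a prefix of }\pi\text{, including }\pi\text{ itself},\\0&\text{otherwise.}\end{cases} \tag{8}
$$

This holds for the empty word. Suppose that it holds for $\omega$, with $|\omega|<h$. There are three cases.

- If $\omega$ is not a prefix of $\pi$, or if $\omega=\pi$, then $z^\circ_{\omega0}=z^\circ_{\omega1}=0$. Hence $(\varphi^\circ_{\omega0},\varphi^\circ_{\omega1})=(0,0)$.
- If $\omega0$ is a prefix of $\pi$, then $\omega0$ is active and $\omega1$ is not. Hence $(\varphi^\circ_{\omega0},\varphi^\circ_{\omega1})=(1,0)$.
- If $\omega1$ is a prefix of $\pi$, then both are active. Hence $(\varphi^\circ_{\omega0},\varphi^\circ_{\omega1})=(0,1)$.

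This proves (8), and shows that $\|\mathbf z^\circ\|_\infty\le1$.

Let $W$ be the set of active words. Since $\mu\le\delta^{|\nu|+2}$, equations (5) and (7) give

$$
\|(\mathbf I-\mathbf C_{WW})(\mathbf z-\mathbf z^\circ)_W\|_\infty\le8\delta^2\bigl(1+\|\mathbf z-\mathbf z^\circ\|_\infty\bigr)+O(p\delta^2).
$$

The finite Neumann series gives $\|(\mathbf I-\mathbf C_{WW})^{-1}\|_{\infty\to\infty}\le3^h$. Therefore

$$
\|\mathbf z-\mathbf z^\circ\|_\infty=O(6^h\delta^2),\qquad\|\mathbf z-\mathbf z^\circ\|_1=O(12^h\delta^2)=o(\delta).
$$

Together with (7) and (8), this describes the words in $G_\ell$ as follows. All entries are in units of $\delta^\ell$ and are exact up to $o(\delta)$.

| Case | Mass of the words | Correlations of the inactive words |
|---|---|---|
| (a) $\ell\le\lvert\pi\rvert$ and $\pi_\ell=0$ | $1$ | $\rho_\ell$ at $\pi_1\cdots\pi_{\ell-1}1$, and $0$ elsewhere |
| (b) $\ell\le\lvert\pi\rvert$ and $\pi_\ell=1$ | $1+\rho_\ell$ | all $0$ |
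| (c) $\ell=\lvert\pi\rvert+1$ | $0$ | $1$ at $\pi0$, $\rho_\ell$ at $\pi1$, and $0$ elsewhere |
| (d) $\ell>\lvert\pi\rvert+1$ | $0$ | all $0$ |

Finally, all the coefficients $x_{t_\ell}$ and $x_\nu$ are $O(\delta)$, so

$$
c_{v_k}=1-h/K+O(\delta). \tag{9}
$$

### A.4 Evolution of the active set

In the units of the table, $t_\ell$ contributes $(1+o(1))\delta$ either to the mass or as a correlation. For large $h$, the candidates and ratios are consequently the following.

- In case (a), the candidate is $\pi_1\cdots\pi_{\ell-1}1$ and the ratio is $\rho_\ell+O(\delta)$. These ratios exceed $1/2$ and increase strictly with $\ell$, because $\delta=o(1/h)$.
- In case (b), the ratio is $O(\delta)$.
- In case (c), the candidate is $\pi0$. The ratio exceeds 1 and may be infinite.
- In case (d), the candidate is $t_\ell$ if that variable is inactive. Otherwise the ratio is $o(1)$.
- In the group $\{u_k,v_k\}$, the candidate is $u_k$ if that variable is inactive. Otherwise the ratio is below $1/2$, by (9) and $h/K\to\varepsilon^2/4$.

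Suppose that some word is still inactive. If $|\pi|<h$, the successor of $\pi$ is $\pi0$. If $|\pi|=h$, it is $\pi_1\cdots\pi_{\ell-1}1$, where $\ell$ is the last position with $\pi_\ell=0$.

In both situations the successor is the candidate of a group whose ratio exceeds $1/2>\mu$, so the algorithm does not stop. This ratio is strictly larger than that of any other group, except possibly groups whose candidate is some $u_k$ or $t_\ell$. The next active set is therefore admissible again.

The empty set is admissible. By induction, all $p-s$ words are activated before any $v_k$. The variables $v_k$ make up a fraction $K/(2K+h)\ge16/33$ of $\mathcal J$, which proves the third claim. The algorithm can stop only at the solution, whose support is $\mathcal J$. It therefore activates all $p$ variables, which proves the second claim. ∎

## Appendix B. Proof of Proposition 4

We first take $\mu=0$ and write $L(\mathbf x)=\frac12\|\mathbf y-\sum_jx_j\mathbf a_j\|_2^2$, absorbing the factor $n^{-1/2}$ into the data. The rule then selects the column with the largest absolute inner product with the residual.

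### B.1 Construction

Fix integers $M\ge5$, $m\ge2$ and $t_0\ge M+1$. Set

$$
\eta=\frac1{2M+2},\quad q=1-2\eta,\quad\tau=\frac12+\frac2M,\quad T=(M+1)t_0,\quad B=\tau^2T,\quad s=m+2M .
$$

The nonzero coefficients will be $x_i=q^i$ for $i\le m$ and $x_i=q^m/2$ for $m<i\le s$. Since $q=M/(M+1)$, they satisfy

$$
\sum_{j>i}x_j=Mx_i\qquad\text{for }i\le m. \tag{10}
$$

Take orthonormal vectors $\mathbf e_i$, for $i\le s$, and $\mathbf f_{i,t}$, for $i\le m$ and $t_0\le t<T$. Define

$$
\psi_t=\sqrt{\frac T{t(t+1)}},\qquad\mathbf u_{i,t}=\sum_{t'=t}^{T-1}\psi_{t'}\mathbf f_{i,t'},\qquad\mathbf u_i=\mathbf u_{i,t_0},
$$

and put $\mathbf u_i=\mathbf 0$ for $i>m$. For $i\le m$, we have $\|\mathbf u_{i,t}\|_2^2=T/t-1$ and $\|\mathbf u_i\|_2^2=M$.

The irrelevant columns are the vectors $\sqrt B\,\mathbf f_{i,t}$. The relevant columns are

$$
\mathbf a_j=\mathbf e_j+\mathbf u_j-\frac{1+\eta}M\sum_{i<j}\mathbf u_i,\qquad j\le s .
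$$

Group $i$ consists of $\mathbf a_i$ and, if $i\le m$, the columns $\sqrt B\,\mathbf f_{i,t}$. We take $\mathbf y=\sum_jx_j\mathbf a_j$. By (10),

$$
\mathbf y=\sum_{i\le s}x_i(\mathbf e_i-\eta\mathbf u_i).
$$

Write $\mathbf a_j=\mathbf e_j+\mathbf p_j$. The matrix $\mathbf P$ with columns $\mathbf p_j$ has an operator norm $\Lambda$ that does not depend on $t_0$. In particular, $\beta=B$ for large $t_0$. For any $\mathbf z\in\mathbb R^s$ and any $\mathbf v$ in the span of the $\mathbf f_{i,t}$, Young's inequality gives

$$
\Bigl\|\sum_jz_j\mathbf a_j+\sqrt B\,\mathbf v\Bigr\|_2^2=\|\mathbf z\|_2^2+\|\mathbf P\mathbf z+\sqrt B\,\mathbf v\|_2^2\ge\Bigl(1-\frac{\Lambda^2}{B-1}\Bigr)\|\mathbf z\|_2^2+\|\mathbf v\|_2^2 .
$$

Hence $\mathbf Q$ is positive definite for large $t_0$, and $\kappa\le(1+o(1))B$ as $t_0\to\infty$.

### B.2 Evolution of the active set

We show by induction that groups $1,\dots,m-1$ are exhausted in this order. Let $i<m$, and suppose that the active set is the union of the groups before $i$. These columns span the vectors $\mathbf e_l$ and $\mathbf f_{l,t}$ with $l<i$. The residual is thus

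$$
\mathbf r_i=\sum_{l\ge i}x_l(\mathbf e_l-\eta\mathbf u_l).
$$

Summing geometric series, we find

$$
\mathbf a_j^{\mathrm T}\mathbf r_i=\begin{cases}\frac{1+\eta}2x_i+\frac\eta2x_j,&i\le j\le m,\\[3pt]\frac{1+\eta}2x_i+\frac\eta2(1+2\eta)x_m,&j>m.\end{cases}
$$

Since $(1+2\eta)q<1$, the unique maximum is $(\frac12+\eta)x_i$, attained at $j=i$. An irrelevant column of a group $l\ge i$ has absolute correlation

$$
\sqrt B\,\psi_t\eta x_l\le\tau(M+1)\eta x_l=\tau x_l/2<x_i/2 . \tag{11}
$$

Therefore $\mathbf a_i$ is selected.

Suppose next that $\mathbf a_i$ and the columns $\sqrt B\,\mathbf f_{i,t'}$ with $t'<t$ have been added, where $t_0\le t<T$. Projecting $x_i(\mathbf e_i-\eta\mathbf u_{i,t})$ orthogonally to $\mathbf e_i+\mathbf u_{i,t}$ shows that the residual is

$$
\mathbf r=(1+\eta)x_i\Bigl[\Bigl(1-\frac tT\Bigr)\mathbf e_i-\frac tT\mathbf u_{i,t}\Bigr]+\mathbf r_{i+1}.
$$

Since $t\ge M+1$, the column $\sqrt B\,\mathbf f_{i,t}$ has absolute correlation

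$$
\tau(1+\eta)\sqrt{\frac t{t+1}}\;x_i\ge\tau x_i .
$$

All other inactive columns have strictly smaller absolute correlation. Within group $i$, this holds because $\psi_t$ decreases. For the irrelevant columns of later groups, it follows from (11). For $j>i$, we use $0\le\mathbf a_j^{\mathrm T}\mathbf r_{i+1}\le\mathbf a_j^{\mathrm T}\mathbf r_i$ to obtain

$$
0\le\mathbf a_j^{\mathrm T}\mathbf r\le\Bigl(\frac{(1+\eta)^2}M+\frac12+\eta\Bigr)x_i<\tau x_i .
$$

Thus $\sqrt B\,\mathbf f_{i,t}$ is selected, which completes the induction.

The number of activations is at least $(m-1)(T-t_0)=(m-1)qB/\tau^2$. As $t_0\to\infty$, its ratio to $\kappa s$ has lower limit at least

$$
\frac{m-1}{m+2M}\cdot\frac q{\tau^2}.
$$

With $m=M^2$, this tends to 4 as $M\to\infty$. The case $\mu=0$ follows.

For $\mu>0$, let $\hat{\mathbf x}$ be the coefficient vector above, padded with zeros. Replace $\mathbf y$ by the vector in the column span whose inner products with the columns are $\mathbf Q\hat{\mathbf x}+\mu\hat{\mathbf x}$. Then $\mathbf c=\mu\hat{\mathbf x}$ at $\hat{\mathbf x}$. Since $\hat{\mathbf x}$ has one nonzero entry per group, it is the unique solution of (1).

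As $\mu\to0$, each restricted solution converges to its counterpart for $\mu=0$. The finitely many selections above were decided by strict inequalities, so they persist for small $\mu>0$. Since $\kappa$ is continuous in $\mu$, the proof is complete. ∎
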